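# Exact learning rates of least square algorithms in polynomial spaces under arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cao and Xu bounded the sample error of regularized least squares over bounded polynomials of degree $d$ by a multiple of $d\log n/n$. We replace $d\log n$ by an effective dimension of the input distribution, and prove that for each input distribution no estimator improves the resulting bound by more than a constant factor. In one variable, the effective dimension is evaluated through the remainder of Lagrange interpolation. We also give a convex penalty, independent of the input distribution, which makes the algorithm minimax optimal over a Hölder class for all input distributions simultaneously, in every dimension and for every smoothness.

*Keywords:* Learning theory; Least squares; Arbitrary design; Minimax rate; Jackson operator

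## 1. Introduction

The accuracy attainable in regression depends on the distribution of the inputs, called the design. Learning rates are usually proved for the worst design. This paper shows that regularized least squares in polynomial spaces is optimal for each design separately.

Let $X=[-1,1]^D$, with the maximum norm $|\cdot|$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be independent copies of a pair $(x,y)\in X\times[-M,M]$, and let $\mu$ be the law of $x$. Write
$$m(x)=\mathbf E(y\mid x),\qquad \mathcal E(f)=\mathbf E(f(x)-y)^2,\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2 .$$
Then $\mathcal E(f)-\mathcal E(m)=\|f-m\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$.

Let $\mathcal H_d$ consist of the polynomials of degree at most $d$ in each variable, and put $\mathcal F_d=\{f\in\mathcal H_d:\max_X|f|\le M_1\}$. We assume $M\le M_1\le2M$; larger radii are covered by increasing $M$. For a convex penalty $J:\mathcal H_d\to[0,\infty)$, the estimator is
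$$f_{\mathbf z}\in\arg\min_{f\in\mathcal F_d}\{\mathcal E_{\mathbf z}(f)+J(f)\}.\tag{1}$$
Zhang, Cao and Xu [30] took $D=1$ and a ridge penalty with $J(m_d)\le1/n$, where $m_d\in\mathcal F_d$ is a Jackson approximant of $m$. Their main theorem gives, with confidence $1-\delta$,
$$\mathcal E(f_{\mathbf z})-\mathcal E(m)\le2\|m_d-m\|_\mu^2+O\Big(\frac{(d+1)\log n+\log(4/\delta)}n\Big).\tag{2}$$

It is known that the logarithm and the factor 2 can be removed [11]; see also [1,8,19]. The remaining term $d/n$ ignores the design. Design-dependent bounds are available for ellipsoids [3,17,20], but enclosing $\mathcal F_d$ in its coefficient ellipsoid can lose a factor $\sqrt d$ (Section 3). For general classes, minimax rates are described implicitly by local entropy and are attained by procedures built from packings in $L_2(\mu)$ [21]. Those results do not apply to (1), and least squares over a convex set need not be minimax [4].

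**Definition 1.** Let $T_j$, $j\in\{0,\dots,d\}^D$, be the products of Chebyshev polynomials. For a finite measure $\nu$ on $X$, let $\lambda_l$ be the eigenvalues of the matrix $(d+1)^{-D}\big(\int T_iT_j\,d\nu\big)_{i,j}$, and set
$$\mathcal N_d(\nu)=\sum_l\min\{1,\lambda_l\}.$$

**Definition 2.** For a class $\mathcal W$, the minimax accuracy $\mathcal R_{n,\delta}(\mathcal W,\mu)$ is the infimum of the numbers $\varepsilon$ with the following property. Some estimator $\hat f$, which may depend on $\mu$ and $\delta$, satisfies $\mathrm{Prob}\{\|\hat f-m\|_\mu^2>\varepsilon\}\le\delta$ for every distribution with design $\mu$, $|y|\le M$ and $m\in\mathcal W$.

Below, $c$ and $C$ are positive constants depending only on $D$, and on the smoothness $s$ where it occurs. The sign $\asymp$ means equality up to such constants.

**Theorem 1.** *Let $\mu$, $d\ge0$ and $n\ge1$ be arbitrary.*

*(i) For every $m$ and $0<\delta<1$, with confidence $1-\delta$,*
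$$\mathcal E(f_{\mathbf z})-\mathcal E(m)\le\min_{f\in\mathcal F_d}\{\|f-m\|_\mu^2+J(f)\}+CM^2\,\frac{\mathcal N_d(n\mu)+\log(1/\delta)}n .$$

*(ii) There is $\delta_0>0$, depending only on $D$, such that for $\delta\le\delta_0$,*
$$\mathcal R_{n,\delta}(\mathcal F_d,\mu)\ge cM^2\min\Big\{1,\frac{\mathcal N_d(n\mu)+\log(1/\delta)}n\Big\}.$$

Since $\mathcal N_d\le(d+1)^D$, part (i) strengthens (2) for the same algorithm. By part (ii), the order of its sample error cannot be improved for any design.

For Lebesgue measure on an arc, eigenvalue counts of this kind are classical [24]. The next theorem treats every measure on the interval. For a finite set $Z\subset\mathbb R$, let
$$e_Z(t)=\min_{Z'\subset Z}\frac1{|Z'|!}\prod_{z\in Z'}|t-z|,$$
where the empty subset gives 1.

**Theorem 2.** *For $D=1$ and all $\mu,d,n$,*
$$\mathcal N_d(n\mu)\asymp\min\Big\{d+1,\ \inf_Z\Big(|Z|+n\int e_Z\big((d+1)\arccos x\big)^2\mu(dx)\Big)\Big\}.$$

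We turn to smooth regression functions. Local rates under doubling or regularly varying designs were obtained in [7,12,22]. Hamm and Steinwart [9] obtained the rate $n^{-2s/(2s+\varrho)}\log^{D+1}n$ on supports of box dimension $\varrho$, with parameters chosen from $\varrho$ or by validation. We show that one fixed penalty is optimal without any condition on the design.

**Definition 3.** Let $s=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$, and let $L>0$. The class $\mathcal W(s,L)$ consists of the $m\in C^k(X)$ with $|m|\le M$ whose partial derivatives of order $k$ are $\alpha$-Hölder with constant $L$. With $r=k+D+3$ and $\Delta_h^r$ the $r$-th difference, put
$$\omega_r(f,t)_1=\sup_{|h|\le t}\int_{\{x:\ x,\,x+rh\in X\}}|\Delta_h^rf(x)|\,dx,\qquad \Omega(f)=\int_0^1\frac{\omega_r(f,t)_1}{t^{s+D+1}}\,dt .$$
For finite nonempty sets $Z\subset X$, put
$$h_Z(x)=\min\{1,(L/M)^2\operatorname{dist}(x,Z)^{2s}\},\qquad \mathcal K=\inf_Z\Big\{|Z|+n\int h_Z\,d\mu\Big\}.$$

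The Besov seminorm $\Omega$ is a relative of the total variation penalties of [15]. The scaling $\lambda\propto1/n$ below is familiar from Gaussian process regression [27].

**Theorem 3.** *Let $M_1=2M$, $J=\lambda\Omega$, $\lambda=M^2/(nL)$ and $d\ge\max\{k,(L\sqrt n/M)^{1/s}\}$. For every $\mu$, every $m\in\mathcal W(s,L)$ and $0<\delta\le1/8$, with confidence $1-\delta$,*
$$\mathcal E(f_{\mathbf z})-\mathcal E(m)\le CM^2\min\Big\{1,\frac{\mathcal K+\log(1/\delta)}n\Big\}\le C'\,\mathcal R_{n,\delta}(\mathcal W(s,L),\mu),$$
*where $C$ and $C'$ depend only on $s$ and $D$.*

**Corollary 1.** *Suppose in addition that the support of $\mu$ can be covered by $A\varepsilon^{-\varrho}$ balls of radius $\varepsilon$, for every $\varepsilon\le1$. Then the same estimator has error $O\big(n^{-2s/(2s+\varrho)}+n^{-1}\log(1/\delta)\big)$ with confidence $1-\delta$.*

Section 2 develops the approximation tools. Section 3 evaluates the bounds for two designs. The theorems are proved in Section 4, and Section 5 concludes. By scaling, we assume from now on that $M=1$.

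## 2. Approximation by Jackson kernels

For a finite family $\Psi=(\psi_j)$ in $L_2(\nu)$ whose Gram matrix has eigenvalues $\lambda_l$, set
$$\mathcal D(\Psi,\nu)=\sum_l\min\{1,\lambda_l\}=\min_V\Big\{\dim V+\sum_j\operatorname{dist}(\psi_j,V)^2\Big\}.\tag{3}$$
The minimum is over subspaces of $L_2(\nu)$, and the equality follows from the singular value decomposition. Hence $\mathcal D$ is increasing in $\nu$ and subadditive under concatenation of families. Applying a matrix of norm at most $b$ to $\Psi$, or multiplying $\Psi$ by a function bounded by $b$, increases $\mathcal D$ by a factor at most $\max\{1,b^2\}$. We have $\mathcal N_d(\nu)=\mathcal D(\Psi_d,\nu)$ for $\Psi_d=((d+1)^{-D/2}T_j)_j$.

We first use the lowest-order Jackson kernel, namely Fejér's kernel
$$F(t)=\Big(\frac{\sin((d+1)t/2)}{(d+1)\sin(t/2)}\Big)^2.$$
For $D=1$ and $0\le l\le d$, let $t_l=\pi(l+\frac12)/(d+1)$ and
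$$\varphi_l(\cos\theta)=\frac{F(\theta-t_l)+F(\theta+t_l)}2=\frac1{d+1}\Big(1+2\sum_{j=1}^d\Big(1-\frac j{d+1}\Big)\cos jt_l\cos j\theta\Big).\tag{4}$$
Partition $X$ into the cells $X_l=\{\cos\theta:\pi l\le(d+1)\theta<\pi(l+1)\}$, adding $-1$ to the last cell. For $D>1$, take products of these functions and cells.

Let $\mu_0$ be the product arcsine law. The two expressions in (4) give
$$\varphi_l\ge0,\qquad\sum_l\varphi_l=1,\qquad\int\varphi_l\,d\mu_0=(d+1)^{-D},\qquad\varphi_l\ge3^{-D}\ \text{on }X_l.\tag{5}$$
The quadratic decay of $F$ also gives $\sum_{l'}\sup_{X_{l'}}\varphi_l\le C$. Write $\Phi_d=(\varphi_l)_l$.

**Lemma 1.** *For every finite measure $\nu$:*

*(i) $\mathcal N_{d'}(\nu)\le C\mathcal N_d(\nu)$ when $d\le d'\le2d$;*

*(ii) $\mathcal D(\Phi_d,\nu)\asymp\mathcal N_d(\nu)$;*

*(iii) $\sum_l\min\{1,\nu(X_l)\}\le C\mathcal N_d(\nu)$.*

**Proof.** (i) Use $T_{d+j}=2T_dT_j-T_{d-j}$ in each variable. It shows that $\Psi_{d'}$ is obtained, by a matrix of norm at most $3^D$, from the concatenation of $2^D$ families $w\Psi_d$ with $|w|\le1$.

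(ii) For $D=1$, discrete cosine orthogonality and (4) give $\Phi_d=U\operatorname{diag}(\sigma_j)\Psi_d$. Here $U$ is orthogonal, $\sigma_0=1$, and $\sigma_j=\sqrt2(1-j/(d+1))$ for $j\ge1$. All $\sigma_j$ are at most $\sqrt2$, and $\sigma_j\ge1/\sqrt2$ for $j\le\lceil d/2\rceil$. Taking tensor products, we get $c\mathcal N_{\lceil d/2\rceil}(\nu)\le\mathcal D(\Phi_d,\nu)\le C\mathcal N_d(\nu)$. Now apply (i).

(iii) Choose $\nu'\le\nu$ with $\nu'(X_l)=\min\{1,\nu(X_l)\}$. The Gram matrix of $\Phi_d$ under $\nu'$ has nonnegative entries and row sums $\int\varphi_l\,d\nu'\le C$. So its eigenvalues are at most $C$, while its trace is at least $9^{-D}\nu'(X)$. Thus $\mathcal D(\Phi_d,\nu)\ge c\nu'(X)$. □

For Theorem 3 we need an algebraic Jackson operator. Given $d\ge1$, let $q$ be the largest odd integer with $2r(q-1)\le d$. Let $K_d$ be the probability density on $[-6,6]^D$ proportional to $\prod_{l=1}^D(T_q(t_l/6)/t_l)^{2r}$. Define
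$$Q_dg(x)=-\int_{[-6,6]^D}K_d(t)\sum_{j=1}^r(-1)^j\binom rjg(x+jt)\,dt,\qquad x\in X.$$

**Lemma 2.** *Let $g$ be continuous on $\mathbb R^D$ and vanish outside $[-5,5]^D$. Then $Q_dg\in\mathcal H_d$ and*
$$\omega_r(Q_dg,t)_1\le2^r\sup_{|h|\le t}\|\Delta_h^rg\|_{L_1(\mathbb R^D)}.$$
*If $\|\Delta_h^rg\|_\infty\le A|h|^s$ for all $h$, then $|g-Q_dg|\le CAd^{-s}$ on $X$.*

**Proof.** For $x\in X$ and $|t|>6$ we have $g(x+jt)=0$. We may therefore regard $K_d$ as a polynomial and integrate over $\mathbb R^D$. The substitution $w=x+jt$ shows that $Q_dg\in\mathcal H_d$. The bound on $\omega_r$ follows because translations commute with differences.

For odd $q$ we have $|T_q(\sin\theta)|=|\sin q\theta|$. So $|T_q(v)/v|$ is at most $\min\{q,1/|v|\}$ on $[-1,1]$, and at least $2q/\pi$ for $|v|\le1/q$. Consequently $\int|t|^sK_d(t)\,dt\le Cd^{-s}$. Finally, $|g-Q_dg|\le\int K_d(t)\|\Delta_t^rg\|_\infty\,dt$. □

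The next approximant is accurate near prescribed nodes. Its penalty is controlled by the number of nodes, whatever their spacing. The construction combines Whitney's gluing of Taylor polynomials [29] with the counting argument for nested nets [10].

**Proposition 1.** *Let $m\in\mathcal W(s,L)$ and $d\ge\max\{k,1\}$, and let $Z\subset X$ be finite and nonempty. There is $f\in\mathcal H_d$ such that, on $X$,*
$$|f|\le\tfrac32+CLd^{-s},\qquad|f-m|\le C\big(h_Z^{1/2}+Ld^{-s}\big),\qquad\Omega(f)\le CL|Z|.$$

**Proof.** Let $P_z$ be the Taylor polynomial of $m$ of degree $k$ at $z$. Then $|m(x)-P_z(x)|\le C_0L|x-z|^s$ on $X$. Let $\rho_0$ be the largest number in $(0,1]$ with $C_0L(4\rho_0)^s\le1/2$. Put $\rho_j=2^{-j}\rho_0$, and fix $j_*$ with $\rho_{j_*}\le1/d$. Choose $Z_0\subset Z_1\subset\cdots$, where $Z_j$ is a maximal subset of $Z$ with mutual distances at least $\rho_j$.

Fix a smooth $\zeta:\mathbb R^D\to[0,1]$, equal to 1 for $|x|\le3$ and to 0 for $|x|\ge4$. Order $Z$. For $z\in Z_j$, set
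$$\zeta_{j,z}(x)=\zeta\Big(\frac{x-z}{\rho_j}\Big),\qquad\theta_{j,z}=\zeta_{j,z}\prod_{z'\in Z_j,\ z'<z}(1-\zeta_{j,z'}).$$
Put $\chi_j=\sum_{z\in Z_j}\theta_{j,z}$ and $G_j=\sum_{z\in Z_j}\theta_{j,z}P_z$. At each level the supports have bounded overlap. Hence the derivatives of $\theta_{j,z}$ of order $l\le r$ are bounded by $C\rho_j^{-l}$.

We have $0\le\chi_j\le1$, and $\chi_j=1$ where $\operatorname{dist}(x,Z)\le2\rho_j$. In particular, $\chi_j=1$ wherever $\chi_{j+1}\ne0$. Redefine $\chi_{j_*+1}=0$ and set
$$g=\sum_{j=0}^{j_*}(1-\chi_{j+1})G_j=G_0+\sum_{j=1}^{j_*}\sum_{z\in Z_j}\sum_{z'\in Z_{j-1}}\theta_{j,z}\theta_{j-1,z'}(P_z-P_{z'}).\tag{6}$$

In the first expression, the weights of the $P_z$ are nonnegative and sum to $\chi_0$. A nonzero weight at level $j$ requires $|x-z|<4\rho_j$. If $j<j_*$, it also requires $\operatorname{dist}(x,Z)>\rho_j$. Thus, on $X$,
$$|g-\chi_0m|\le\min\{\tfrac12,\ CL(\operatorname{dist}(x,Z)^s+d^{-s})\}.$$
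If $\chi_0(x)\ne1$, then $\operatorname{dist}(x,Z)>2\rho_0$. This forces $\rho_0<1$, so that $L\rho_0^s\asymp1$ and $h_Z(x)\ge c$. Therefore $|g|\le3/2$ and $|g-m|\le C(h_Z^{1/2}+Ld^{-s})$ on $X$.

Call a function a *bump of level $j$* if it is supported within $4\rho_j$ of a node and its derivatives of order $l\le r$ are bounded by $CL\rho_j^{s-l}$. A nonzero term of the triple sum in (6) has $0<|z-z'|<12\rho_j$. Then $|P_z-P_{z'}|\le CL\rho_j^s$ on a cube of side $\rho_j$ in $X$ containing $z$. By equivalence of norms on polynomials, the term is a bump of level $j$.

There are at most $C|Z|$ such terms. Indeed, let $j_0$ be the first level containing both $z$ and $z'$. Then $\rho_{j_0}\le|z-z'|<12\rho_j$, so $j_0\le j\le j_0+3$. Charge the term to one of the two points that first appears at level $j_0$. The other point lies in $Z_{j_0}$ within distance $12\rho_{j_0}$, so each node is charged at most $C$ times.

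If $\rho_0<1$, each $\theta_{0,z}P_z$ is a bump, because $|P_z|\le3/2\le CL\rho_0^s$ on the part of $X$ within $\rho_0$ of $z$. In this case put $P=0$. If $\rho_0=1$, put $P=P_{z_0}$ for a fixed node $z_0$. Then $G_0=P+\sum_z\theta_{0,z}(P_z-P)$ on $X$, and the summands are bumps.

In both cases $g=P+\tilde g$ on $X$, where $\tilde g$ is a sum of at most $C|Z|$ bumps with bounded overlap at each level. A bump $b$ of level $j$ satisfies
$$\|\Delta_h^rb\|_\infty+\rho_j^{-D}\|\Delta_h^rb\|_{L_1(\mathbb R^D)}\le CL\rho_j^s\min\{1,|h|/\rho_j\}^r.$$
Summing over levels gives $\|\Delta_h^r\tilde g\|_\infty\le CL|h|^s$. Since $r>s+D$, Lemma 2 gives $\Omega(Q_db)\le CL$ for each bump. Also $\Omega(P)=0$. By Lemma 2, $f=P+Q_d\tilde g$ has the three required properties. □

## 3. Applying to particular designs

In this section $D=1$.

**Example 1.** Let $\mu=(1-\frac1n)\delta_0+\frac1n\mu_0$, where here $\delta_0$ is the point mass at 0. By (3), $\mathcal N_d(n\mu)\le2$. So the sample error in Theorem 1 is $O((1+\log(1/\delta))/n)$ for every degree.

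In comparison, all eigenvalues of $G=(\int T_iT_j\,d\mu)$ are at least $1/(2n)$. The usual bound for the coefficient ellipsoid containing $\mathcal F_d$ is $\inf_{t>0}\{t+n^{-1}\operatorname{tr}G(G+tI)^{-1}\}$. It is therefore at least $c\sqrt d/n$.

**Example 2.** Let $\mu$ be uniform on $[-h,h]$, where $h\le1/2$. Put $\ell=(d+1)h$, and let $p$ be the least positive integer with $(p/\ell)^{2p}\ge n$. Then
$$\mathcal N_d(n\mu)\asymp\min\{d+1,\ n,\ p\}.$$
For $h=1/(d+1)$ and large $n$, the right side has order $\min\{d+1,\log n/\log\log n\}$.

To verify this, apply Theorem 2. The transformed design has density of order $1/\ell$ on an interval of half-length at most $1.05\ell$. The empty node set costs $n$. Placing $3p$ nodes near the centre gives $e_Z\le(\ell/p)^{3p}\le n^{-1/2}$. This proves the upper bound.

Conversely, let $|Z|=N\ge1$. Apply the weak-type maximal inequality to the counting measure of $Z$. On at least half of the mass, the $i$-th nearest node is at distance at least $c_1i\ell/N$ for all $i$, with an absolute $c_1\le1$. There $e_Z\ge\min\{1,c_1\ell/N\}^N$.

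If $N\le c_1\ell$, the cost is at least $n/2$. If $c_1\ell<N\le c_1(p-1)/2$, the minimality of $p$ shows that the cost is at least $\frac12((p-1)/\ell)^{p-1}\ge p/2$. In the remaining case, $N\ge c_1p/4$.

## 4. Proofs of the theorems

Given $\mathbf x=(x_1,\dots,x_n)$, identify a function $u$ with the vector $(u(x_i))_i$. Let $\|\cdot\|$ be the Euclidean norm and $\gamma$ a standard Gaussian vector in $\mathbb R^n$. For $\lambda\ge0$, define
$$\Gamma_\lambda(\mathbf x)=\mathbf E_\gamma\exp\Big(\frac1{648}\sup_{u\in\mathcal H_d,\ \|u\|_\infty\le4}\Big\{9\langle\gamma,u\rangle-\frac{\|u\|^2}8-\frac{n\lambda}4\Omega(u)\Big\}\Big).$$
We begin with a form of offset symmetrization [14].

**Proposition 2.** *Suppose that $\log\Gamma_\lambda(\mathbf x)\le C(a+\sum_ih(x_i))$ for all $\mathbf x$, where $a\ge0$ and $0\le h\le1$. Fix $g\in\mathcal F_d$, and put $\Delta(f)=(\mathcal E-\mathcal E_{\mathbf z})(f)-(\mathcal E-\mathcal E_{\mathbf z})(g)$. With confidence $1-\delta$, all $f\in\mathcal F_d$ satisfy*
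$$\Delta(f)\le\tfrac14\|f-g\|_\mu^2+\tfrac\lambda2\Omega(f-g)+R,\qquad R=\frac{C'}n\Big(a+n\int h\,d\mu+\log\frac1\delta\Big),$$
*where $C'$ depends only on $C$.*

**Proof.** Write $u=f-g$ and $\psi_{x,y}(v)=(g(x)+v-y)^2-(g(x)-y)^2-v^2/8$. This function vanishes at 0. On the interval $|g(x)+v|\le2$, it is Lipschitz with constant $7$, which is less than $b=9\sqrt{2/\pi}$. With $\mathbf E_n$ the empirical mean,
$$\Delta(f)-\tfrac14\|u\|_\mu^2=(\mathbf E-\mathbf E_n)\psi_{x,y}(u(x))-\tfrac18(\mathbf E+\mathbf E_n)u^2.$$
Let $\Xi=n\sup_f\{\Delta(f)-\frac14\|u\|_\mu^2-\frac\lambda2\Omega(u)\}$. Introduce an independent sample by Jensen's inequality, exchange paired observations using random signs $\epsilon_i$, and apply the Cauchy–Schwarz inequality. This gives
$$\mathbf Ee^{\Xi/1296}\le\mathbf E\exp\Big(\frac1{648}\sup_f\Big\{\sum_i\epsilon_i\psi_{x_i,y_i}(u(x_i))-\frac{\|u\|^2}8-\frac{n\lambda}4\Omega(u)\Big\}\Big).$$

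We may replace each $\psi_{x_i,y_i}(v)$ by $bv$, one index at a time, as in the contraction principle [13]. Indeed, over any bounded set of pairs $(t,v)$, let $A_\pm=\sup(t\pm\psi(v))$ and $A'_\pm=\sup(t\pm bv)$. Then $\max A_\pm\le\max A'_\pm$ and $A_++A_-\le A'_++A'_-$. So every increasing convex function has no larger sum over $A_\pm$ than over $A'_\pm$.

Now take $\epsilon_i=\operatorname{sign}\gamma_i$, so that $b\epsilon_i=\mathbf E(9\gamma_i\mid\epsilon_i)$. Jensen's inequality yields
$$\mathbf Ee^{\Xi/1296}\le\mathbf E\,\Gamma_\lambda(\mathbf x)\le\exp\Big(Ca+(e^C-1)n\int h\,d\mu\Big).$$
Markov's inequality completes the proof. □

All lower bounds will use $y\in\{-1,1\}$ and $|m|\le1/2$. For two such regression functions $m,m'$, the bound $\mathrm{KL}\le\chi^2$ for one observation shows that the sample laws satisfy
$$\mathrm{KL}\le\tfrac43n\|m-m'\|_\mu^2.\tag{7}$$
Let $\delta\le1/8$, and consider the constants $m=\pm\varepsilon$ with $\varepsilon^2=\min\{1/4,\log(1/\delta)/(20n)\}$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [26, Chapter 2], which exceeds $2\delta$. Therefore, for both $\mathcal W=\mathcal F_d$ and $\mathcal W=\mathcal W(s,L)$,
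$$\mathcal R_{n,\delta}(\mathcal W,\mu)\ge\min\Big\{\frac14,\frac{\log(1/\delta)}{20n}\Big\}.\tag{8}$$

**Proof of Theorem 1.** (i) Fix $\mathbf x$, and let $\nu$ be its counting measure, with multiplicities. Let $O$ index the cells containing a sample point, and put $w=\sum_{l\in O}\varphi_l$. By (5),
$$0\le w\le1,\qquad w(x_i)\ge3^{-D},\qquad\int w^2d\mu_0\le|O|(d+1)^{-D}.$$
Multiplication by $w$ suppresses a polynomial away from the sample and at most doubles its degree.

For $u\in\mathcal H_d$ with $\|u\|_\infty\le4$, expand $wu=\sum_jb_j\psi_j$ in the family $\Psi_{2d}$. Orthogonality under $\mu_0$ gives $\|b\|^2\le16\cdot4^D|O|$. On the sample, $u=Ab$ with $A_{ij}=\psi_j(x_i)/w(x_i)$. Add and subtract $\|b\|^2/8$, and maximize the quadratic part over $b$. We obtain
$$9\langle\gamma,u\rangle-\tfrac18\|u\|^2\le C|O|+162\,\gamma^\top P\gamma,\qquad P=A(A^\top A+I)^{-1}A^\top .$$
The eigenvalues $p_l$ of $P$ lie in $[0,1]$, so
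$$\mathbf Ee^{\gamma^\top P\gamma/4}=\prod_l(1-p_l/2)^{-1/2}\le2^{\operatorname{tr}P/2}.$$
Moreover, $\operatorname{tr}P\le\mathcal D(w^{-1}\Psi_{2d},\nu)\le9^D\mathcal N_{2d}(\nu)$. Lemma 1(i) and (iii) now give $\log\Gamma_0(\mathbf x)\le C\mathcal N_d(\nu)$.

Rotate $\Psi_d$ so that its members are orthogonal in $L_2(\mu)$. Let $a$ count those with squared norm greater than $1/n$, and let $h$ be the sum of the squares of the others. Since $|T_j|\le1$, we have $0\le h\le1$. By (3),
$$\mathcal N_d(\nu)\le a+\sum_ih(x_i),\qquad a+n\int h\,d\mu=\mathcal N_d(n\mu).$$
Thus Proposition 2 applies with $\lambda=0$.

Take $g$ to minimize $\mathcal E+J$ over $\mathcal F_d$, and put $e=(\mathcal E+J)(f_{\mathbf z})-(\mathcal E+J)(g)$. Convexity gives $\|f_{\mathbf z}-g\|_\mu^2\le e$. By (1), $e\le\Delta(f_{\mathbf z})\le e/4+R$. This proves (i).

(ii) Let $m_b=\sum_lb_l\varphi_l$, where the $b_l$ are independent with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. By (5), $|m_b|\le1/2$, so $m_b\in\mathcal F_d$. Let $H$ be the Gram matrix of $\Phi_d$ under $\mu$. The Fisher information of the prior is $4\pi^2I$, and that of the sample is at most $\frac43nH$.

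The van Trees inequality [28] states that the Bayes mean square error matrix dominates the inverse of the sum of the prior information and the averaged sample information. After projecting an arbitrary estimator $\tilde f$ onto the span of $\Phi_d$ in $L_2(\mu)$, we get
$$\mathbf E\|\tilde f-m_b\|_\mu^2\ge\operatorname{tr}H\big(\tfrac43nH+4\pi^2I\big)^{-1}\ge\frac{\mathcal D(\Phi_d,n\mu)}{41n}\ge c_2\tau,\tag{9}$$
where $\tau=\mathcal N_d(n\mu)/n$ and we may take $c_2\le1/2$.

It remains to pass to probabilities. Let $f_0$ be the estimator (1) with $J=0$. Lemma 1(iii) gives $\mathcal N_d(n\mu)\ge c$, so part (i) implies $\mathbf E\|f_0-m_b\|_\mu^4\le C\tau^2$.

Suppose that $\|\hat f-m_b\|_\mu^2\le c_2\tau/2$ with confidence $1-\delta$ for every $b$. Put $\tilde f=\hat f$ if $\|\hat f-f_0\|_\mu^2\le\tau/\sqrt\delta$, and $\tilde f=f_0$ otherwise. By Markov's inequality, $\|\tilde f-m_b\|_\mu^2\le c_2\tau/2$ outside an event of probability $C\delta$. In all cases,
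$$\|\tilde f-m_b\|_\mu^2\le2\tau/\sqrt\delta+2\|f_0-m_b\|_\mu^2.$$
The Cauchy–Schwarz inequality gives $\mathbf E\|\tilde f-m_b\|_\mu^2\le(c_2/2+C\sqrt\delta)\tau$. This contradicts (9) when $\delta$ is below a constant depending on $D$. Together with (8), it proves (ii). □

**Proof of Theorem 2.** Let $\nu$ be the image of $n\mu$ under $t=(d+1)\arccos x$. Write $\mathcal N=\mathcal N_d(n\mu)$ and $\mathcal Q=\inf_Z\{|Z|+\int e_Z^2\,d\nu\}$. The members of $\Psi_d$ become
$$\psi_j(t)=(d+1)^{-1/2}\cos\frac{jt}{d+1}.$$
These functions and all their derivatives are bounded by $(d+1)^{-1/2}$.

Given $Z$, approximate $\psi_j(t)$ by Lagrange interpolation on a subset attaining $e_Z(t)$. The approximant depends linearly on $\psi_j|_Z$, and its error is at most $(d+1)^{-1/2}e_Z(t)$. Hence (3) gives $\mathcal N\le\min\{d+1,\mathcal Q\}$.

For the converse, fix an integer $p_0\ge18$, to be chosen below. To each interval $I=\pi2^i[l,l+1)$, with integers $i,l\ge0$, assign the degree $p=p_02^i$. Then $|I|\le p$ and $|I|^p/p!\le2^{-p}$. Call $I$ *heavy* if
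$$\int_IP^2\,d\nu\ge(p!)^2\quad\text{for every real monic }P\text{ of degree }p.$$
There are finitely many heavy intervals, since $\nu$ is finite and compactly supported. Let $E$ be their union.

If $I$ is not heavy, some monic $P$ violates the inequality. We may replace its zeros by their real parts and then make them distinct. They form a set $Z$ of $p$ nodes with $\int_Ie_Z^2\,d\nu<1$. Use these nodes for the parent of each maximal heavy interval. Use them also for each interval of length $\pi$ outside $E$ with mass greater than 1. By Lemma 1(iii),
$$\mathcal Q\le Cp_0(|E|+\mathcal N).\tag{10}$$

Now let $I$ be maximal heavy, and let $\Pi_I$ be the projection in $L_2(\nu|_I)$ onto polynomials of degree less than $p$. We need two estimates.

First, let $P_j$, $j<p$, be the monic orthogonal polynomials of $\nu|_I$. Their zeros lie in $\bar I$, so $|P_j|\le|I|^j$ on $I$. Heaviness, applied to $P_j(t)(t-t_0)^{p-j}$ with $t_0\in I$, gives $\|P_j\|_{L_2(\nu|_I)}\ge p!\,|I|^{j-p}$. The orthonormal polynomials are thus bounded by $2^{-p}$ on $I$, and
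$$\int_I(\Pi_If)^2dt\le|I|\,p\,4^{-p}\int_If^2d\nu\le\int_If^2d\nu.\tag{11}$$

Second, $\psi_j-\Pi_I\psi_j$ has at least $p$ zeros in $\bar I$. Otherwise its product with a suitable polynomial of degree less than $p$ would be positive except at fewer than $p$ points. This contradicts orthogonality, because $\nu|_I$ is not concentrated on $p$ points. The Lagrange remainder therefore gives
$$|\psi_j-\Pi_I\psi_j|\le2^{-p}(d+1)^{-1/2}\quad\text{on }I.\tag{12}$$

Put $E'=E\cap[0,2\pi(d+1))$. Its constituent intervals of length $\pi$ are mapped by $x=\cos(t/(d+1))$ onto cells, at most two onto each. So Lemma 1(iii) gives $\mathcal D((\psi_j),dt|_{E'})\ge c|E'|$.

Take a subspace attaining (3) for $\nu$, and apply $\Pi_I$ to its elements on each maximal heavy interval. Using the image subspace in (3), together with (11) and (12), we obtain
$$c|E'|\le2\mathcal N+2\cdot4^{-p_0}|E'|.$$
For a large absolute $p_0$, this yields $|E'|\le C\mathcal N$. If $E=E'$, then (10) gives $\mathcal Q\le C\mathcal N$. Otherwise $|E'|\ge\pi(d+1)$, because every heavy interval meets $[0,\pi(d+1)]$. In that case $d+1\le C\mathcal N$. □

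The proof of Theorem 3 uses the following known results.

**Lemma 3** (See Šidák [23] and Maurey [16]). *Jointly Gaussian centred variables $\xi_l$ satisfy $\mathrm{Prob}\{|\xi_l|\le t_l\text{ for all }l\}\ge\prod_l\mathrm{Prob}\{|\xi_l|\le t_l\}$. For a standard Gaussian vector $\gamma$ and a closed set $K$,*
$$\mathbf E\exp(\operatorname{dist}(\gamma,K)^2/4)\le1/\mathrm{Prob}\{\gamma\in K\}.$$

Let $N$ be the tensor product cardinal B-spline of order $r$. An *atom of mesh $\rho$* is a function
$$a(x)=\rho^sN\big((x+\mathbf 1)/\rho-l\big),\qquad\rho=2^{1-j},\ j\ge0,\ l\in\mathbb Z^D.$$
Atoms belong to $C^{k+2}$, and their derivatives of order $i\le k+2$ are bounded by $C\rho^{s-i}$. Each is supported on $r^D$ dyadic cubes of side $\rho$ and is a polynomial on each of them.

**Lemma 4** (See DeVore and Popov [6]). *Every polynomial $u$ can be written on $X$ as $P+\sum_ac_aa$, where $P$ has total degree less than $r$ and $\sum_a|c_a|\le C\Omega(u)$.*

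This is the B-spline decomposition of $B^{s+D}_{1,1}$, valid because $s+D<r$. It is applied to $u-P$, where Whitney's inequality [5] supplies $P$ with $\|u-P\|_{L_1(X)}\le C\omega_r(u,1)_1\le C\Omega(u)$. The series converges uniformly, since the atoms are uniformly bounded.

**Proposition 3.** *For $\lambda=1/(nL)$, all $\mathbf x$ and all finite nonempty $Z\subset X$,*
$$\log\Gamma_\lambda(\mathbf x)\le C\Big(|Z|+\sum_ih_Z(x_i)\Big).$$

**Proof.** Add to $Z$ every $x_i$ with $L\operatorname{dist}(x_i,Z)^s>1$. This does not increase the right side. Let $z_i$ be a node nearest to $x_i$, and put
$$\ell_i=|x_i-z_i|,\qquad w_i=L\ell_i^s\le1,\qquad A=|Z|+\sum_iw_i^2.$$
We shall construct a subspace $V\subset\mathbb R^n$ and a subset $\mathcal T$ of the unit ball with three properties:

(a) $\dim V\le CA$, and $V$ contains the polynomials of total degree less than $r$;

(b) for $0<\eta\le1$, $\mathcal T$ can be covered by $CA\eta^{-q}$ balls of radius $\eta$, where $q=q(s,D)$;

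(c) for each atom $a$, the vector $La$ is an element of $V$ plus a combination of elements of $\mathcal T$ whose absolute coefficients sum to at most $C$.

*Step 1: Taylor decomposition.* For an atom $a$ of mesh $\rho$, write $La(x_i)=p_i^a+e_i^a+b_i^a$. Here $p_i^a$ is the value at $x_i$ of the degree-$k$ Taylor polynomial of $La$ at $z_i$, and
$$e_i^a=L\,\mathbf 1_{\{\ell_i\le\rho\}}\sum_{\beta_1+\dots+\beta_D=k+1}\frac{\partial^\beta a(x_i)}{\beta!}(x_i-z_i)^\beta.$$
Put into $V$ all vectors which, on each group $\{i:z_i=z\}$, agree with a polynomial in $x_i$ of total degree less than $r$. This uses at most $C|Z|$ dimensions and includes every $p^a$.

Taylor's formula gives
$$|b_i^a|\le Cw_i(\ell_i/\rho)^{k+2-s}\quad\text{if }\ell_i\le\rho,\qquad|b_i^a|\le Cw_i(\rho/\ell_i)^\alpha\quad\text{if }\ell_i>\rho.$$
Also $b_i^a=0$ unless the support of $a$ contains $x_i$ or $z_i$, which happens for boundedly many atoms of each mesh. Hence $\sum_a\|b^a\|^2\le CA$. Add to $V$ the at most $CA$ vectors $b^a$ of norm greater than 1, and put the others into $\mathcal T$. At most $CA\eta^{-2}$ of them have norm greater than $\eta$, so they satisfy (b).

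*Step 2: the terms $e^a$.* These need separate treatment, because for integer $s$ their size does not decay with the mesh. For a half-open dyadic cube $S$, put
$$I(S)=\{i:x_i\in S,\ \ell_i\le\operatorname{side}(S)\}.$$
Any two of these sets are nested or disjoint. We can therefore reorder the indices so that every $I(S)$ is an interval. Cut $\{1,\dots,n\}$ into at most $A$ consecutive blocks, each of weight $\sum w_i^2\le2$.

Let $W$ consist of the vectors $(P(x_i,z_i))_i$, where $P$ has total degree at most $(D+1)r$. Its dimension is at most a constant $q_0$. Add to $V$ the restrictions of $W$ to each block. Add to $\mathcal T$ all vectors $v\mathbf 1_I$ for which $v\in W$, $I$ is an interval inside a block, and $|v_i|\le w_i/2$ on $I$.

The vector $e^a$ is a sum of at most $r^D$ vectors $v\mathbf 1_{I(S)}$ with $v\in W$. Since $s\le k+1$, they satisfy $|v_i|\le Cw_i$ on $I(S)$. Each $I(S)$ consists of whole blocks and at most two partial blocks. Thus (a) and (c) hold.

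To check (b), mark within each block the indices at which the integer part of the cumulative weight divided by $\eta^2$ increases. There are at most $2\eta^{-2}$ marks, and a run of unmarked indices has weight less than $\eta^2$. Shorten $I$ to the interval $I'$ between its first and last marks, or to the empty set if it has none. This changes $v\mathbf 1_I$ by at most $\eta/\sqrt2$. There are at most $CA\eta^{-4}$ choices of $I'$. For each, the unit ball of $W\mathbf 1_{I'}$ has an $\eta/4$-net of size at most $(9/\eta)^{q_0}$. So (b) holds with $q=q_0+4$.

*Step 3: Gaussian estimate.* We use Talagrand's chaining argument for small balls [25]. Let $\gamma'$ be the projection of $\gamma$ onto $V^\perp$. For $\varepsilon>0$, put
$$K=\{v\in V^\perp:|\langle v,t\rangle|\le\varepsilon\text{ for all }t\in\mathcal T\}.$$
Take minimal $2^{-l}$-nets of $\mathcal T$, with the net $\{0\}$ at level 0. Join each point at level $l\ge1$ to a point at level $l-1$ by a vector of length at most $3\cdot2^{-l}$. If all level-$l$ links $t$ satisfy $|\langle\gamma',t\rangle|\le\varepsilon2^{-l/2}/3$, for every $l$, then $\gamma'\in K$. By Lemma 3 and (b),
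$$\mathrm{Prob}\{\gamma'\in K\}\ge\prod_{l\ge1}\mathrm{Prob}\{|\gamma_1|\le\varepsilon2^{l/2}/9\}^{CA2^{ql}}\ge e^{-C(\varepsilon)A}.$$

By (a), (c) and Lemma 4, we can fix $\varepsilon=\varepsilon(s,D)$ such that $36L\langle v,u\rangle\le\Omega(u)$ for all $v\in K$ and all polynomials $u$. The supremum defining $\Gamma_\lambda$ is then at most
$$\sup_u\{9\operatorname{dist}(\gamma,K)\|u\|-\|u\|^2/8\}\le162\operatorname{dist}(\gamma,K)^2.$$
Split $\gamma$ into its independent components in $V$ and $V^\perp$, and apply Lemma 3 in $V^\perp$. We conclude that
$$\Gamma_\lambda(\mathbf x)\le2^{\dim V/2}/\mathrm{Prob}\{\gamma'\in K\}\le e^{CA}.\qquad\square$$

It remains to compare $\mathcal K$ with the minimax accuracy. We use local radii as in [7,22]. Their relation to the cost of a node set follows an idea from facility location [18,2].

**Proposition 4.** *For $\delta\le1/8$, we have $\mathcal K\le1+Cn\,\mathcal R_{n,\delta}(\mathcal W(s,L),\mu)$.*

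**Proof.** Write $B(x,t)$ for an open ball and $t_0=L^{-1/s}$. For $x\in X$, let $t(x)$ be the largest $t\le t_0$ with
$$nL^2t^{2s}\mu(B(x,t))\le1.$$
This function is bounded away from zero, and inclusion of balls shows that it is 1-Lipschitz. Put $v(x)=L^2t(x)^{2s}\le1$.

Select nodes successively. At each step, minimize $t(x)$ among the points whose ball $B(x,3t(x))$ is disjoint from the corresponding balls of the selected nodes. Stop when no such point has $t(x)<t_0$. Every $x$ with $t(x)<t_0$ then has a node $z'$ with $t(z')\le t(x)$ and $|x-z'|<6t(x)$.

If $z$ is a node and $x\in X\cap B(z,2t(z))$, then $t(x)>t(z)/6$. Otherwise the node $z'$ associated with $x$ would differ from $z$ and lie in $B(z,3t(z))$. The maximality of $t(z)$ now gives
$$n\int_{B(z,2t(z))}v\,d\mu\ge12^{-2s}.$$
So there are at most $Cn\int v\,d\mu$ nodes. After adding one point to make the node set $Z$ nonempty, we have $h_Z\le6^{2s}v$. Hence
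$$\mathcal K\le1+Cn\int v\,d\mu.\tag{13}$$

Next choose a maximal family of disjoint balls $B(\xi,t(\xi)/10)$ with $\xi\in X$. Since $t$ is 1-Lipschitz, the balls $B(\xi,t(\xi)/4)$ cover $X$. Intersecting balls $B(\xi,t(\xi)/2)$ have radii within a factor 3, so each meets boundedly many others. Split the family into boundedly many classes in which these balls are disjoint. One class $\Lambda$ satisfies
$$\sum_{\xi\in\Lambda}v(\xi)\,\mu(B(\xi,t(\xi)/4))\ge c\int v\,d\mu.$$

Take a smooth $\zeta_0$ with values in $[0,1]$, equal to 1 on $B(0,1/4)$ and supported in $B(0,1/2)$. Put $b_\xi(x)=c_3Lt(\xi)^s\zeta_0((x-\xi)/t(\xi))$. For a small constant $c_3\le1/8$, all signed sums $\sum_{\xi\in\Lambda}\pm b_\xi$ belong to $\mathcal W(s,L)$ and are bounded by $1/2$. Moreover,
$$n\|b_\xi\|_\mu^2\le c_3^2,\qquad\Sigma:=\sum_{\xi\in\Lambda}\|b_\xi\|_\mu^2\ge c\int v\,d\mu.$$

We finish by Assouad's method [26]. Draw the signs uniformly and, given an estimator $\hat f$, guess each by the sign of $\int\hat fb_\xi\,d\mu$. By (7) and Pinsker's inequality, changing one sign changes the sample law by at most $1/4$ in total variation. So each guess is wrong with probability at least $3/8$.

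Let $Y$ be the sum of $\|b_\xi\|_\mu^2$ over the wrong guesses. Then $Y\le\|\hat f-m\|_\mu^2$, $Y\le\Sigma$ and $\mathbf EY\ge3\Sigma/8$. It follows that $\mathrm{Prob}\{Y>\Sigma/8\}\ge2/7>\delta$. Thus $\mathcal R_{n,\delta}\ge\Sigma/8$, and (13) proves the claim. □

**Proof of Theorem 3.** Choose $Z$ with $|Z|+n\int h_Z\,d\mu\le2\mathcal K$. Let $g$ minimize $\mathcal E+2\lambda\Omega$ over $\mathcal F_d$, and put $e=\mathcal E(f_{\mathbf z})-\mathcal E(g)$. Convexity gives
$$\|f_{\mathbf z}-g\|_\mu^2\le e+2\lambda(\Omega(f_{\mathbf z})-\Omega(g)).$$
Combine this with (1) and Propositions 2 and 3. With confidence $1-\delta$,
$$e+\lambda\Omega(f_{\mathbf z})-\lambda\Omega(g)\le\Delta(f_{\mathbf z})\le\tfrac14e+\lambda\Omega(f_{\mathbf z})+R,$$
where $R\le C(\mathcal K+\log(1/\delta))/n$. Hence $e\le\frac43(\lambda\Omega(g)+R)$, and
$$\mathcal E(f_{\mathbf z})-\mathcal E(m)\le\min_{f\in\mathcal F_d}\{\|f-m\|_\mu^2+2\lambda\Omega(f)\}+\tfrac43R.$$

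We have $Ld^{-s}\le n^{-1/2}$. When $n$ exceeds a constant, the polynomial of Proposition 1 therefore belongs to $\mathcal F_d$, and it bounds the minimum by $C\mathcal K/n$. The error never exceeds 9 and $\mathcal K\ge1$, so the first inequality of the theorem holds for all $n$. The second follows from Proposition 4 and (8). □

**Proof of Corollary 1.** Take for $Z$ the centres of a cover of radius $\varepsilon=n^{-1/(2s+\varrho)}$, projected onto $X$. Then $\mathcal K\le A\varepsilon^{-\varrho}+nL^2\varepsilon^{2s}$, and Theorem 3 applies. □

## 5. Conclusions

For every design, degree and sample size, least squares over bounded polynomials attains the minimax order of error. That order is governed by $\mathcal N_d(n\mu)$, which in one variable has an explicit interpolation formula. With the penalty $\Omega$ and $\lambda=M^2/(nL)$, the algorithm is also minimax over a Hölder class for every design, although none of its parameters depends on the design or the confidence level.

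The constants have not been optimized. Theorem 3 requires knowledge of $s$ and $L$, and optimality refers to the class of all responses bounded by $M$. Rates for noise much smaller than $M$ are not treated here.
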